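\documentclass[letterpaper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\paragraph}[1]{\vspace*{1ex}\noindent {\bf #1}}
\newcommand{\alg}{\textnormal{ALG}}
\newcommand{\off}{\textnormal{OFF}}
\newcommand{\batch}{\textnormal{Batch}}

\begin{document}

\title{Online Packet Scheduling under Adversarial Jamming:\\
A Short Proof of the Throughput Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic online scheduling of packets on a single link without speed-up, where an adversary controls packet arrivals and jamming errors, and errors are reported to the sender at once. Packet lengths come from a fixed set $\ell_1<\dots<\ell_k$, $k\ge2$, known to the sender. Jurdzinski, Kowalski and Lorys showed that the optimal relative throughput in this setting is $1/(1+\delta)$, where $\delta=\max_{j<i}(\ell_i/\ell_j)/\lfloor \ell_i/\ell_j\rfloor$. We give a short, self-contained proof of their theorem. Our algorithm repeatedly sends a batch of packets of the shortest length that has a large backlog, and abandons the batch at the first error. The analysis consists of two short lemmas and uses neither induction nor a sequence of approximating algorithms. It shows that the optimal ratio is guaranteed at every moment, up to an additive constant that depends only on the packet lengths.
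\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sender on an unreliable link has to choose between short and long packets. A long packet may be jammed just before its end, wasting time in which short packets could have been delivered. Short packets are safer, but they may use up the quiet periods that long packets need. The exact cost of making this choice online was determined by Jurdzinski, Kowalski and Lorys~\cite{JKL}. The answer is a simple formula, which depends only on the worst pair of packet lengths, and it is natural to look for an equally simple explanation.

\paragraph{Our Approach.}
We fix a time $t$ and look at the packets that an offline schedule has delivered by then and the online algorithm has not. These packets stay in the online queue from their arrival until $t$. Once a constant number of them of one length have accumulated, our algorithm stays busy and sends nothing longer until $t$. The remaining packets of that length can then be paid for separately in each error-free interval, by a rounding inequality.

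\paragraph{Our Contribution.}
Let $\ell_1<\dots<\ell_k$ be fixed positive real packet lengths, known to the sender, with $k\ge 2$. Put $\rho_{i,j}=\ell_i/\ell_j$ and
\begin{equation}\label{eq:delta}
\delta=\max_{1\le j<i\le k}\frac{\rho_{i,j}}{\lfloor\rho_{i,j}\rfloor}\ ,
\qquad
\gamma=\frac1{1+\delta}=\min_{1\le j<i\le k}\frac{\lfloor\rho_{i,j}\rfloor}{\lfloor\rho_{i,j}\rfloor+\rho_{i,j}}\ .
\end{equation}
We reprove the main result of~\cite{JKL} (Theorem~3 there): on a single link with immediate error feedback and no speed-up, the optimal relative throughput of a deterministic online algorithm is $\gamma$. For this purpose we give a non-recursive algorithm {\batch} and show that, for every offline schedule {\off} and every time $t$, the total delivered lengths satisfy
\[
L_{\off}(t)\le(1+\delta)\,L_{\batch}(t)+4kB\ ,
\]
where $B=\ell_k$ if $\delta=1$, and $B=\ell_k/(\delta-1)$ otherwise (Section~\ref{sec:main}). We also prove the matching upper bound (Section~\ref{sec:upper}), so no outside result is used. The separate theorem of~\cite{JKL} on speed-up~$2$ is not treated here.

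\paragraph{Previous and related work.}
The model is due to Fern\'andez Anta et al.~\cite{Anta}, who solved the case of two lengths. Their algorithm sends a preamble of short packets after each error, if it has enough of them. Our proof of the upper bound is a small variation of their adversary, written so that it also covers algorithms that idle.

The proof for $k$ lengths in~\cite{JKL} passes through four algorithms. The first is a recursive one for pairwise divisible lengths, analysed by induction on the number of lengths. The second adapts it to arbitrary lengths. The third, MGreedy, works in long stages and guarantees $\gamma(1-O(1/c))$ for a parameter $c$. The fourth increases $c$ during the execution, so as to reach $\gamma$ in the limit. Zavou and Fern\'andez Anta~\cite{ZA} extended this approach to several machines.

The closest earlier simplification is by B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV}. They replace the induction of~\cite{JKL} by a nested sequence of critical times and a local comparison between consecutive errors. Without speed-up, they obtain relative throughput at least $1/3$ for arbitrary lengths and, with a second algorithm, $1/2$ for divisible lengths. These are the two ends of the range $(1/3,1/2]$ of $\gamma$, rather than the formula itself. Their main algorithm has other advantages over ours: it does not need to know the lengths, it never idles with a nonempty queue, and its additive constant is $O(k\ell_k)$.

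Several of our ingredients come from these papers. From~\cite{JKL} we take the preference for the shortest length with a large backlog, the use of one length for a long time, the rounding inequality behind $\delta$, and the idea that a delivered packet pays both for itself and for concurrent offline transmissions. Starting afresh after an error appears in~\cite{Anta,BJSV}, and our comparison within error-free intervals follows~\cite{BJSV}. Setting aside the jobs common to two schedules is standard in the analysis of greedy interval selection~\cite{BGNS,Spieksma}.

Two points make the present proof short. First, counting only the packets that the algorithm fails to deliver treats all lengths independently (Lemma~\ref{lem:short}). This replaces the induction and the critical times. Second, with our choice of $B$, either rounding works as for a single length, or a completed batch pays for the jammed packet (Lemma~\ref{lem:late}). This replaces the recursion, the stages and the growing parameter.

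\section{Model}

We use the model of~\cite{Anta,JKL}. A sender with an unbounded queue transmits packets over a link, one at a time. Time is continuous and starts at $0$. Each packet has one of the lengths $0<\ell_1<\dots<\ell_k$, where $k\ge2$, and this list is known to the sender. An \emph{$\ell_i$-packet} takes $\ell_i$ time units to transmit. We write $\ell(p)$ for the length of a packet $p$, and $\ell(X)$ for the total length of a set $X$ of packets.

\paragraph{Arrival model.}
An adversary chooses the arrival times and the lengths of packets. A packet can be sent from the moment of its arrival, which is also when an online algorithm learns of it. The sender is allowed to stay idle.

\paragraph{Link jamming errors.}
The adversary also chooses the times of errors. A transmission of $p$ started at time $u$ \emph{delivers} $p$ at time $u+\ell(p)$ if there is no error in the open interval $(u,u+\ell(p))$. Otherwise it stops at the first such error, $p$ stays in the queue with all progress lost, and the sender may start any waiting packet at once. The sender cannot interrupt a transmission by itself. So that executions are well defined, each bounded time interval contains finitely many arrivals and errors.

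\paragraph{Efficiency metric: \emph{Relative throughput}.}
For given arrivals and errors, let $L_A(t)$ be the total length of the packets that an algorithm or schedule $A$ delivers by time $t$. The \emph{relative throughput} of a deterministic online algorithm {\alg} is
\[
T_{\alg}=\inf\ \liminf_{t\to\infty}\frac{L_{\alg}(t)}{L_{\off}(t)}\ .
\]
The infimum is over all arrival and error patterns, and all offline schedules {\off} for these patterns with $L_{\off}(t)\to\infty$. The definition in~\cite{JKL} is written with a limit, which need not exist. The choice of $\liminf$ is immaterial: our two bounds hold at every time $t$, so they give the same result for $\limsup$, and also when the offline schedule is optimised separately for each $t$.

\section{Packet Scheduling for $k$ packet lengths}\label{sec:main}

In this section we describe algorithm {\batch}, analyse it, and then show that it is optimal. Observe that $1\le\delta<2$, and that $\delta=1$ exactly when every length divides all larger ones. By the definition of $\delta$,
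\begin{equation}\label{eq:round}
\ell_i\le\delta\,\ell_j\lfloor\ell_i/\ell_j\rfloor\qquad\text{for all } i\ge j .
\end{equation}

The idea of the algorithm is as follows. While the sender uses a single length, inequality~\eqref{eq:round} says that a schedule sending longer packets gains a factor of at most $\delta$ over it. A change of length between two errors could spoil this comparison. We therefore allow such a change only after the sender has delivered packets of total length at least
\[
B=\begin{cases}\ell_k&\text{if }\delta=1,\\ \ell_k/(\delta-1)&\text{if }\delta>1.\end{cases}
\]
In both cases $B\ge\ell_k$.

Let $n_i$ be the current number of $\ell_i$-packets that have arrived and that the algorithm has not yet delivered. The length $\ell_i$ is \emph{ready} if $n_i\ell_i\ge B$, that is, if $n_i\ge\lceil B/\ell_i\rceil$.

\begin{algorithm}[ht]
\caption{{\batch}}\label{alg:batch}
\begin{algorithmic}[1]
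\Loop
  \State Wait until some length is ready, and let $\ell_j$ be the shortest ready length
  \State Send $\lceil B/\ell_j\rceil$ packets of length $\ell_j$ in a row, stopping at the first error
\EndLoop
\end{algorithmic}
\end{algorithm}

One execution of line~3 of Algorithm~\ref{alg:batch} is a \emph{batch}. Any error after the start of a batch ends it, even one that falls exactly between two packets. A batch is \emph{complete} if all its packets are delivered. A complete batch has total length at least $B$, and every batch lasts less than $B+\ell_k\le2B$.

\paragraph{Performance analysis of algorithm Batch.}
Fix the arrivals, the errors, an offline schedule {\off} and a time $t$. We ignore the unsuccessful transmissions of {\off}. A packet is \emph{missed} if {\off} delivers it by time $t$ and {\batch} does not. A missed $\ell_i$-packet is \emph{late} if, before starting it, {\off} has delivered missed $\ell_i$-packets of total length at least $3B$.

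For each $i$, the missed $\ell_i$-packets that are not late have total length less than $3B+\ell_i\le4B$. The packets that both schedules deliver by time $t$ have total length at most $L_{\batch}(t)$. Thus, if $M$ is the set of late packets,
\begin{equation}\label{eq:split}
L_{\off}(t)\le L_{\batch}(t)+4kB+\ell(M)\ .
\end{equation}
It remains to bound $\ell(M)$. We first show that a late packet restricts the algorithm for all of the remaining time.

\begin{lemma}\label{lem:short}
If {\off} starts a late $\ell_i$-packet at time $u$, then at every moment of $[u,t)$ algorithm {\batch} is transmitting a packet of length at most $\ell_i$.
\end{lemma}

\begin{proof}
By time $u$, {\off} has delivered missed $\ell_i$-packets of total length at least $3B$. Those it started after $u-2B$ have total length at most $2B$. The others, of total length at least $B$, arrived by time $u-2B$, and {\batch} delivers none of them by time $t$. Hence $\ell_i$ is ready throughout $[u-2B,t]$.

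In particular, some batch is in progress at every moment of $[u,t)$. Since it lasts less than $2B$, it began after $u-2B$, when $\ell_i$ was ready. Its packets therefore have length at most $\ell_i$.
\end{proof}

Next, we compare the two schedules between errors.

\begin{lemma}\label{lem:late}
$\ell(M)\le\delta\,L_{\batch}(t)$.
\end{lemma}

\begin{proof}
A \emph{run} is a maximal open subinterval of $(0,t)$ in which there is no error and {\batch} is never idle. Runs are disjoint, and by Lemma~\ref{lem:short}, {\off} transmits each late packet within a single run. Fix a run. Let $X$ be the set of late packets that {\off} transmits in it, and let $a$ be the total length of the packets that {\batch} transmits in full in it. It suffices to prove that $\ell(X)\le\delta a$.

The run consists of zero or more complete batches followed by one last batch, say of $\ell_j$-packets. Only the final transmission can be cut short, by an error or by time $t$. So the run lasts less than $a+\ell_j$, and
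\begin{equation}\label{eq:run}
\ell(X)<a+\ell_j\ .
\end{equation}

\emph{Case 1: $a/\ell_j$ is an integer.} Just before the end of the run, {\batch} is transmitting an $\ell_j$-packet. By Lemma~\ref{lem:short}, $\ell(p)\ge\ell_j$ for every $p\in X$. Now~\eqref{eq:round} and~\eqref{eq:run} give
\[
\ell(X)\le\delta\,\ell_j\sum_{p\in X}\left\lfloor\frac{\ell(p)}{\ell_j}\right\rfloor
\le\delta\,\ell_j\left\lfloor\frac{\ell(X)}{\ell_j}\right\rfloor\le\delta a\ .
\]

\emph{Case 2: $a/\ell_j$ is not an integer.} Then the last batch is preceded by a complete one, so $a\ge B$. Moreover $\delta>1$, because for $\delta=1$ every complete batch has total length exactly $\ell_k$, which is a multiple of $\ell_j$. Now~\eqref{eq:run} gives
\[
\ell(X)<a+\ell_k=a+(\delta-1)B\le\delta a\ .\qedhere
\]
\end{proof}

Substituting Lemma~\ref{lem:late} into~\eqref{eq:split}, we obtain the guarantee of the algorithm.

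\begin{theorem}\label{th:lower}
For all arrival and error patterns, every offline schedule {\off} and every time $t$,
\[
L_{\off}(t)\le(1+\delta)\,L_{\batch}(t)+4kB\ .
\]
In particular, $T_{\batch}\ge\gamma$.
\end{theorem}

\subsection{Optimality}\label{sec:upper}

The matching upper bound uses only the worst pair of lengths. The construction is adapted from~\cite[Theorem~1]{Anta}.

\begin{theorem}\label{th:upper}
For every deterministic online algorithm {\alg} there are arrival and error patterns and a schedule {\off} such that $L_{\off}(t)\to\infty$ and $L_{\alg}(t)\le\gamma L_{\off}(t)+\ell_k$ for all $t$. In particular, $T_{\alg}\le\gamma$.
\end{theorem}

\begin{proof}
Let $j<i$ attain the maximum in~\eqref{eq:delta}, and put $r=\lfloor\rho_{i,j}\rfloor$, so that $\ell_i=\delta r\ell_j$. Call $\ell_j$-packets short and $\ell_i$-packets long, and let $\varepsilon=(\ell_i-\ell_j)/2$. The adversary divides time into consecutive phases, each ended by an error. At the start $u$ of a phase a long packet arrives, and the phase continues in one of two ways.
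\begin{enumerate}
\item[(a)] If {\alg} starts a long packet at time $u$, then a short packet arrives at $u+\varepsilon$, and the error occurs at $u+\varepsilon+\ell_j<u+\ell_i$. Here {\off} delivers the short packet, and {\alg} delivers nothing.
\item[(b)] Otherwise the error occurs at $u+\ell_i$. Here {\off} delivers the new long packet, while {\alg} delivers at most $r$ short packets and no long one.
\end{enumerate}
Suppose that by the end of some phase there have been $x$ phases of type~(a) and $y$ of type~(b), and that {\alg} has delivered $n$ packets. All of them are short, and $n\le ry$. Also $n\le x$, as only $x$ short packets have arrived. So at that moment
\[
L_{\off}=x\ell_j+y\,\delta r\ell_j\ge(1+\delta)\,n\ell_j=(1+\delta)\,L_{\alg}\ .
\]
Each phase adds at most $\ell_k$ to $L_{\alg}$ and at least $\ell_j$ to $L_{\off}$, which proves both claims.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} together give the theorem of Jurdzinski, Kowalski and Lorys.

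\begin{theorem}
For any $k\ge2$ fixed packet lengths $\ell_1<\dots<\ell_k$ known to the sender, the optimal relative throughput of a deterministic online algorithm without speed-up is
\[
\min_{1\le j<i\le k}\left\{\frac{\lfloor\rho_{i,j}\rfloor}{\lfloor\rho_{i,j}\rfloor+\rho_{i,j}}\right\},
\]
and it is attained by {\batch}.
\end{theorem}

\section{Conclusions}

For a fixed, known set of packet lengths, the optimal deterministic relative throughput is attained by applying the shortest-first rule to batches of a fixed size. The proof accounts for both terms of the ratio $1+\delta$. The term $1$ pays for the packets that both schedules deliver, and the term $\delta$ pays for all but a bounded number of those that only the offline schedule delivers.

Our additive constant $4kB$ is large when the lengths are nearly, but not exactly, divisible. This does not affect relative throughput. We do not know whether the exact ratio $1+\delta$ can always be combined with an additive constant $O(k\ell_k)$, as the ratio $3$ is in~\cite{BJSV}.

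\end{document}
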